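# Safety-Critical Control via Fixed Tracking Loops: When Is Monotone Tracking Necessary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent tracking functions show that layered safety does not need a monotonically decaying tracking error, provided the error converges along the filtered closed loop. A tracker that receives only the commanded velocity generally lacks this convergence. We ask whether monotonicity can still be dropped for such a tracker. The setting is a single-integrator reduced-order model of dimension at least two, a Control Barrier Function (CBF) filter with linear rate $\alpha$, a start from rest, and arbitrary nominal commands. For stable, strictly proper linear tracking loops the answer depends on the shape of the obstacle. All convex obstacles are avoided with zero margin if and only if the loop is a scalar $g(s)$ times the identity, $s/g(s)$ has Lévy–Khintchine form, and $\alpha$ does not exceed an explicit threshold. This forces a monotone step response. In every other case, cubes already require a margin at least linear in speed at low speeds. For balls with quadratic barriers we give a different exact criterion. It admits second-order loops with up to 47% overshoot at small $\alpha$, and excludes relative degree three or more. The necessary conditions also apply, through the linearization, to twice continuously differentiable nonlinear systems.

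## I. Introduction

Many robots are made safe by placing a Control Barrier Function (CBF) filter [2] above an existing velocity controller. The filter is designed on a reduced-order model (RoM), usually a single integrator, and the velocity controller drives the full-order model (FoM) [3], [4]. The two layers can then be built separately. However, the filter constrains the commanded velocity, while collisions depend on the actual one.

Existing guarantees close this gap by bounding the tracking error. Safety transfers to the FoM if a Lyapunov function of the error decays faster than the barrier rate [4]. This principle has been extended to simulation functions [5], to general compositions of layers [6], and to a class of underactuated systems [7]. Other transfer theorems use a margin [8], [9], or redesign the filter around the actuator dynamics [10], [11]. These are sufficient conditions. They do not determine which tracking loops are safe under the unmodified filter.

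Liu and Mallada [1] replace the Lyapunov function by a Recurrent Tracking Function (RTF), and so allow an error that does not decrease monotonically. Their guarantee assumes that the error converges exponentially along the filtered closed loop. In their case study, as in [3], [4], the tracker sees only the current command. They establish convergence while the filter is inactive, and use an input-to-state bound, which leads to a margin, once it becomes active.

In this paper, we ask whether monotone tracking remains dispensable for such a **fixed tracking loop**. We find that corners require it and round obstacles do not. Throughout, the FoM starts from rest and the nominal command is arbitrary. The contributions are:

1. **Convex obstacles:** We characterize the stable, strictly proper linear loops and the rates $\alpha$ that need no margin for any convex obstacle (Theorem 1). Any overshoot, however small or brief, excludes a loop for every $\alpha$.
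2. **Round obstacles:** For the same loops and for balls with quadratic barriers, we determine when the required low-speed margin is zero, quadratic in speed, or at least linear in speed (Theorem 2). A second-order loop without zeros has zero margin for some $\alpha$ exactly when its damping ratio exceeds $\zeta^*\approx0.2326$.
3. **Nonlinear systems:** All the lower bounds hold for $C^2$ nonlinear FoMs, in terms of their linearization at rest.

Several tools are classical. For a first-order lag, our sufficiency proof is an exponential CBF argument [12]. Its general form uses the convexity inequality behind Zames–Falb multipliers [13] and the Córdoba–Córdoba estimate [14], together with the exponential change of variables familiar from scale functions of Lévy processes [15]. The passage from a maximum principle to Lévy form is an elementary case of Courrège's theorem [16]. The main new step is to show that avoiding a single corner forces this maximum principle.

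**Organization.** Section II sets up the architecture and the problem. Section III states the classification, Section IV applies it to examples, and Section V concludes. The proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Layered Control System

The RoM is $\dot z=v$, with $z,v\in\mathbb R^n$ and $n\ge2$.

**Definition 1 (Full-Order Model).** The FoM with tracking interface $K$ is
$$\dot x=F(x,K(x,v)),\qquad z=\Pi(x),\tag{1}$$
where $x\in\mathbb R^N$ includes any controller states. It is *linear* if $(x,v)\mapsto F(x,K(x,v))$ and $\Pi$ are linear. Commands $v(\cdot)$ are measurable and locally bounded.

**Assumption 1 (Smoothness and Rest).** The maps $(x,v)\mapsto F(x,K(x,v))$ and $\Pi$ are $C^2$ and vanish at the origin, and $x(0)=0$.

**Assumption 2 (Stable Tracking).** The linearization of (1) at the origin has transfer matrix $G(s)/s$ from $v$ to $z$, where $G$ is strictly proper, has all poles in the open left half-plane, and satisfies $G(0)=I$.

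Both assumptions are in force throughout. We call $G$ the *tracking loop* and write $W$ for its step response. A linear FoM satisfies $z=W*v$, where $*$ is convolution on $[0,t]$.

### B. Control Barrier Functions for the RoM

**Definition 2 (Convex Barrier).** A convex barrier is a convex function $h:\mathbb R^n\to\mathbb R$ that has a locally Lipschitz gradient on $\{h>0\}$.

The distance to any nonempty closed convex set is an example. Two families have a special role:

- $\mathcal H_{\rm cube}$ consists of the signed distances to unit cubes, in any position and orientation.
- $\mathcal H_{\rm ball}$ consists of the functions $\frac12(\|z-o\|^2-1)$, $o\in\mathbb R^n$.

The unit size is a normalization, since $z$ and $v$ can be rescaled together.

Given a rate $\alpha>0$, a margin $\rho\ge0$ and a nominal command $v_d(t)$, the filter returns the vector $v$ closest to $v_d(t)$ such that
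$$\nabla h(z)^\top v\ge-\alpha\,(h(z)-\rho).\tag{2}$$
We follow a trajectory until $h(z(t))=0$, which we call a *collision*. Before a collision, (2) is feasible when $\rho=0$, because $v=0$ satisfies it. For the two families above it is feasible for every $\rho$, because $\|\nabla h\|\ge1$ on $\{h>0\}$. A command that already satisfies (2) passes through the filter unchanged.

### C. Problem Statement

**Definition 3 (Required Margin).** For a family $\mathcal H$, a margin $\rho$ is *sufficient at speed* $\bar v$ if no collision occurs for any $h\in\mathcal H$ with $h(0)>\rho$ and any $v_d$ with $\|v_d\|_\infty\le\bar v$. The infima of the sufficient margins for the two families are $\rho_{\rm cube}(\bar v)$ and $\rho_{\rm ball}(\bar v)$. The FoM is *$\alpha$-safe* for $\mathcal H$ if $\rho=0$ is sufficient at every speed.

We write $\rho(\bar v)\gtrsim\bar v^k$ if $\rho(\bar v)\ge c\bar v^k$ for some $c>0$ and all small $\bar v>0$. The symbol $\lesssim$ is defined likewise.

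**Problem.** Determine the loops $G$ and rates $\alpha$ for which the FoM is $\alpha$-safe, and bound the required margin when it is not.

### D. Recurrent Tracking and Positive Responses

Let $\dot e=\dot z-v$ be the tracking error. An RTF [1] is a function $V$, comparable to $\|\dot e\|$, for which $e^{\beta t}V(t)\le V(0)$ is required only at some time in a window $(0,\tau]$. It is obtained in [1] from the envelope
$$\|\dot e(t)\|\le Me^{-\beta t}\|\dot e(0)\|.\tag{3}$$
For a linear FoM and a constant command, $\dot e(t)=(W(t)-I)v$. Thus (3) holds for every $\beta<\beta_G$, where $-\beta_G$ is the largest real part of a pole of $G$. Assumption 2 therefore gives recurrent, possibly oscillatory, decay of the step error. It does not give (3) for varying commands.

A hat denotes the Laplace transform. When $G=gI$ with $g$ scalar, we treat $W$ as scalar and define $W_a$, for $a\ge0$, by
$$\widehat W_a(s)=\frac{g(s)}{s+a\,g(s)}.$$
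Then $W_0=W$, and
$$W=W_a+a\,W_a*W,\qquad y=W*v\iff y=W_a*(v+ay).\tag{4}$$

We use the following classical fact.

**Lemma 1 ([17, Ch. II, Thm. 5b]).** If $f\ge0$ is not identically zero and $\hat f$ is rational, then the abscissa of convergence of $\hat f$ is a real pole of $\hat f$.

## III. Layered Safety-Critical Control with a Fixed Tracking Loop

### A. Flat Obstacles

The baseline is a wall, for which safety is a positivity property:
$$G=gI\quad\text{and}\quad W_\alpha(t)\ge0\ \text{ for all }t\ge0.\tag{P}$$

**Proposition 1 (Walls).** A linear FoM is $\alpha$-safe for all affine barriers if and only if (P) holds. For any FoM, if (P) fails, then $\rho_{\rm cube}(\bar v)\gtrsim\bar v$ and $\rho_{\rm ball}(\bar v)\gtrsim\bar v$.

*Proof.* See Appendix A.

A convex obstacle lies behind each of its tangent walls, so one might expect (P) to suffice for it. It does not. As the robot moves around the obstacle, a direction that the filter left free becomes the normal direction, and the loop still remembers the earlier commands in that direction.

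### B. Convex Obstacles

**Definition 4 (Lévy Loop).** A scalar loop $g$ is a *Lévy loop* if
$$\psi(s):=\frac{s}{g(s)}=\sigma s^2+bs+\int_0^\infty(e^{-s\tau}-1)\,\ell(\tau)\,d\tau\tag{5}$$
with $\sigma>0$, $b\in\mathbb R$ and an integrable $\ell\ge0$.

Equivalently, $g$ has relative degree one, positive high-frequency gain and all zeros in the open left half-plane, and the strictly proper part of $s/g(s)$ has a nonnegative impulse response. Formula (5) is the Lévy–Khintchine form of a process with one-sided jumps.

Let $-\lambda_0$ be the abscissa of convergence of $\hat\ell$, with $\lambda_0=\infty$ if $\ell=0$. When it is finite, Lemma 1 shows that it is the largest real zero of $g$. The function $\lambda/g(-\lambda)=-\psi(-\lambda)$ is concave on $[0,\lambda_0)$. It vanishes at $0$ with slope one and tends to $-\infty$ at $\lambda_0$. We may therefore define
$$\alpha^*:=\max_{0<\lambda<\lambda_0}\frac{\lambda}{g(-\lambda)}>0,$$
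and consider the condition
$$G=gI,\quad g\text{ is a Lévy loop},\quad\text{and}\quad\alpha\le\alpha^*.\tag{L}$$

**Theorem 1 (Safety for Convex Obstacles).**

1. Suppose the FoM is linear and (L) holds. Let $\lambda\in(0,\lambda_0)$ solve $\lambda=\alpha g(-\lambda)$, and let $h$ be a convex barrier with $h(0)>0$. Then every command that satisfies (2) with $\rho=0$ while $h>0$ gives
$$\frac{d}{dt}h(z(t))\ge-\lambda h(z(t)),\qquad h(z(t))\ge e^{-\lambda t}h(0),\qquad t\ge0.$$
2. For any FoM, if (L) fails, then $\rho_{\rm cube}(\bar v)\gtrsim\bar v$.

In particular, for a linear FoM, $\alpha$-safety for all convex barriers, $\alpha$-safety for cubes, and (L) are equivalent.

*Proof.* See Appendix B.

Under (L), the FoM inherits the barrier inequality itself, at rate $\lambda$ in place of $\alpha$. No bound on the tracking error or on the variation of the command is needed.

**Corollary 1 (Monotonicity Is Necessary).** A Lévy loop satisfies $\dot W>0$, so its step error $1-W(t)$ decreases strictly to zero. Moreover,
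$$\beta_G/4\le\alpha^*<\beta_G.$$
Every convex combination of first-order lags $k_i/(s+k_i)$, $k_i>0$, is a Lévy loop.

*Proof.* See Appendix C.

**Remark 1 (Recurrence and Monotonicity).** Suppose the step error of the linearized loop is not monotone. Then cubes need a margin at least linear in speed, however large $\beta_G/\alpha$ is. This does not contradict [1], where (3) is assumed along the filtered closed loop. It shows that, for such loops, the margins in the input-to-state results of [1], [4] cannot be removed by a sharper analysis. Monotonicity alone is not sufficient either: $1/(s+1)^2$ is not a Lévy loop.

### C. Round Obstacles

For $G=gI$ and $t,\tau\ge0$, define the continuous symmetric kernel
$$Q_\alpha(t,\tau)=W_{\alpha/2}(t)W_{\alpha/2}(\tau)-W_\alpha(\min\{t,\tau\})\,W_{\alpha/2}(|t-\tau|).$$
It is positive semidefinite if every finite matrix $[Q_\alpha(t_i,t_j)]$ is. Consider the condition
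$$\text{(P) holds and }Q_\alpha\text{ is positive semidefinite.}\tag{Q}$$

**Theorem 2 (Safety for Round Obstacles).**

1. If the FoM is linear and (Q) holds, then it is $\alpha$-safe for all convex quadratic barriers.
2. For any FoM, if (P) holds and (Q) fails, then $\rho_{\rm ball}(\bar v)\gtrsim\bar v^2$.
3. If the FoM is linear and (P) holds, then $\rho_{\rm ball}(\bar v)\lesssim\bar v^2$.

In particular, a linear FoM is $\alpha$-safe for balls if and only if (Q) holds.

*Proof.* See Appendix D.

The theorems give (L) $\Rightarrow$ (Q) $\Rightarrow$ (P). For linear FoMs the required margins at low speed are as follows.

| Condition | Cubes | Balls |
|---|---|---|
| (L) | $0$ | $0$ |
| (Q) but not (L) | $\gtrsim\bar v$ | $0$ |
| (P) but not (Q) | $\gtrsim\bar v$ | of order $\bar v^2$ |
| not (P) | $\gtrsim\bar v$ | $\gtrsim\bar v$ |

The next two results describe which loops (Q) admits.

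**Corollary 2 (Phase and Relative Degree).** If (Q) holds for some $\alpha>0$, then $\operatorname{Im}g(i\omega)\le0$ for all $\omega\ge0$, and $g$ has relative degree at most two.

*Proof.* See Appendix E.

The phase condition says that $g$ is negative imaginary in the sense of [18].

**Corollary 3 (Damping Threshold).** Let $G=gI$ with $g(s)=\omega_0^2/(s^2+2\zeta\omega_0s+\omega_0^2)$ and $\zeta,\omega_0>0$. Then (Q) holds if and only if
$$3\dot W_\alpha+4\zeta\omega_0W_\alpha\ge0\quad\text{on }[0,\infty).$$
This is true for some $\alpha>0$ if and only if $\zeta>\zeta^*$, in which case it is true for all small $\alpha$. Here $\zeta^*\approx0.2326$ is the unique root in $(0,1)$ of
$$4\zeta\exp\Big(\frac\zeta\omega\Big(2\pi-\arctan\frac{3\omega}{\zeta}\Big)\Big)=\sqrt{9-8\zeta^2},\qquad\omega=\sqrt{1-\zeta^2}.\tag{6}$$

*Proof.* See Appendix F.

At $\zeta^*$ the step response overshoots by about 47.2%. Round obstacles thus tolerate a strongly oscillating tracking error with no margin.

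**Remark 2 (Distance Barrier).** The case study of [1] uses the distance to a ball. For $r=\|z-o\|>1$ and $\rho=0$, the quadratic barrier bounds the radial command below by $-\alpha(r-1)\frac{r+1}{2r}$. The distance barrier bounds it below by $-\alpha(r-1)$. Since $\frac12<\frac{r+1}{2r}<1$, condition (Q) at rate $\alpha$ is necessary for $\alpha$-safety with distance barriers. For a linear FoM, (Q) at rate $2\alpha$ is sufficient. The existence of a safe rate, and hence $\zeta^*$, is the same for both barriers.

**Remark 3 (Several Obstacles).** A filter with one constraint per obstacle and $\rho=0$ is always feasible before a collision, since $v=0$ satisfies every constraint. The safety statements then apply to all obstacles simultaneously. They do not cover a filter that enforces only the nearest obstacle, because a minimum of convex barriers need not be convex.

## IV. Case Study

Consider the double integrator $\ddot z=-K_D(\dot z-v)$ of [1], [3], [4]. Here $g=K_D/(s+K_D)$, $\ell=0$ and $\alpha^*=K_D/4$. For larger $\alpha$, the function $W_\alpha$ oscillates and (P) fails. Hence, for cubes and for balls alike, the system is $\alpha$-safe exactly when
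$$\alpha\le K_D/4.$$
This is consistent with the simulations in [4], where $K_D=1$, the rates $0.1$ and $0.2$ are safe, and the rates $0.5$ and $1$ are not.

Since $\ell=0$, inequality (9) in Appendix B involves no past values, and so it also applies to moving initial states. For $\alpha\le K_D/4$ and any convex barrier, it shows that
$$\{(z,\dot z):h(z)>0,\ \nabla h(z)^\top\dot z\ge-\lambda_+h(z)\},\qquad\lambda_+=\tfrac12\Big(K_D+\sqrt{K_D^2-4\alpha K_D}\Big),\tag{7}$$
is forward invariant.

Take the values of [1], namely $K_D=8$, $\alpha=0.5$, $\beta=2.45$ and $M=3.24$, with a distance barrier. The set certified there with $V=\|\dot e\|$ is $\|\dot e\|\le\frac{\beta-\alpha}{M}h\approx0.60\,h$. The set (7) contains all states with $h>0$ and $\|\dot e\|\le(\lambda_+-\alpha)h\approx6.96\,h$, and it remains invariant while the filter is active. The collision reported in [1] at $\alpha=1$ uses a nearest-obstacle filter, which falls outside our guarantee (Remark 3).

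Adding integral action gives $g=(K_Ds+K_I)/(s^2+K_Ds+K_I)$. Then $\int_0^\infty(1-W)\,dt=0$, so the step response overshoots. By Corollary 1, every $K_I>0$ destroys zero-margin safety for cubes at every rate $\alpha$.

For $g=1/(s+1)^2$, cubes always need a margin, while balls need none exactly when $\alpha\le4/27$. Indeed, in that range $s(s+1)^2+\alpha$ has real roots $-\lambda_i$, with smallest $\lambda_1\le2/3$. Writing
$$\frac{3s+4}{s+\lambda_1}=3+\frac{4-3\lambda_1}{s+\lambda_1}$$
shows that $3\dot W_\alpha+4W_\alpha\ge0$. For $\alpha>4/27$ the dominant roots are nonreal, so (P) fails by Lemma 1.

For $g=6/((s+1)(s+2)(s+3))$ and $\alpha\le1/6$, all poles of $\widehat W_\alpha$ are real, so (P) holds. Condition (Q) fails by Corollary 2. The margin for balls is therefore of order $\bar v^2$.

Finally, the horizontal position of a torque-controlled quadrotor has relative degree four at hover. Its horizontal velocity loop thus has relative degree at least three. No tracker satisfying Assumptions 1 and 2 makes it $\alpha$-safe for discs, for any $\alpha>0$.

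## V. Conclusion and Future Work

We determined which stable, strictly proper linear tracking loops carry a single-integrator CBF guarantee to the FoM, from rest and without a margin. General convex obstacles require a Lévy loop, and hence monotone tracking. Balls allow substantial overshoot and relative degree two, but not three. The corresponding lower bounds on the margin hold for $C^2$ nonlinear systems.

Two questions remain open. Our sufficient conditions concern linear FoMs, and a nonlinear counterpart would be useful. Our collisions use time-varying nominal commands, so a particular nominal feedback law may be safe with a larger class of loops.

## Appendix

We call $\nabla h(z)^\top v+\alpha h(z)$ the *slack* of a command. Suppose $h(0)>\rho$, the slack is at least $\alpha\rho$ on $[0,T]$, and $h(z(T))<0$. Then the command passes unchanged through every filter with margin at most $\rho$, so none of these margins is sufficient at speed $\|v\|_\infty$. We write $\mathbf e_1,\mathbf e_2$ for the first two coordinate vectors.

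### A. Proof of Proposition 1

We first record a small-signal expansion. Let $v_1,v_2$ be continuous on $[0,T]$, and apply $\varepsilon v_1+\varepsilon^2v_2$ to (1). By $C^2$ dependence of solutions on the parameter $\varepsilon$, the solution exists on $[0,T]$ for small $\varepsilon$, and
$$z=\varepsilon\,W*v_1+\varepsilon^2(W*v_2+\mathcal N)+o(\varepsilon^2)\tag{8}$$
uniformly on $[0,T]$. The continuous function $\mathcal N$ depends only on $v_1$, because $v_2$ enters the second variational equation only through the linearized input matrix.

Let $d$ be the signed distance to a half-space $\{\nu^\top p\le0\}$, $\|\nu\|=1$, or to the wedge $\{p_1\le0,\ p_2\le0\}$. A *witness* is a point $p^0$ and a continuous command $v$ on $[0,T]$ such that the path $p=p^0+W*v$ has the following properties:

- $d$ is $C^1$ near the path;
- $d(p^0)>0>d(p(T))$;
- $\nabla d(p)^\top v+\alpha d(p)>0$ on $[0,T]$.

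**Lemma 2.** If a witness exists, then $\rho_{\rm cube}(\bar v)\gtrsim\bar v$. If a half-space witness exists, then also $\rho_{\rm ball}(\bar v)\gtrsim\bar v$.

*Proof.* Apply $\varepsilon v$ to (1), and let $z^\varepsilon$ be the output. By (8), $p^\varepsilon:=p^0+z^\varepsilon/\varepsilon\to p$ uniformly.

Place a unit cube so that it agrees near $-\varepsilon p^0$ with the translated half-space or wedge. We take $-\varepsilon p^0$ to be the center of a facet in the first case, and of a face of codimension two in the second. Since $d$ is positively homogeneous, for small $\varepsilon$ we have $h(z^\varepsilon)=\varepsilon d(p^\varepsilon)$ and $\nabla h(z^\varepsilon)=\nabla d(p^\varepsilon)$.

In the half-space case we may instead use the ball with center $o=-\varepsilon p^0-\nu$. Then $h(z^\varepsilon)=\varepsilon\nu^\top p^\varepsilon+O(\varepsilon^2)$ and $\nabla h(z^\varepsilon)=\nu+O(\varepsilon)$.

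In each case $h(z^\varepsilon)/\varepsilon\to d(p)$ and $\nabla h(z^\varepsilon)\to\nabla d(p)$ uniformly. Hence there is $\eta>0$ such that, for all small $\varepsilon$, we have $h(0)>\eta\varepsilon$, slack at least $\alpha\eta\varepsilon$, and $h(z^\varepsilon(T))<0$. The required margin at speed $\varepsilon\|v\|_\infty$ is therefore at least $\eta\varepsilon$. ∎

**Lemma 3.** Under (P), $\alpha\int_0^\infty W_\alpha=1$. The function $E_\alpha(t):=1-\alpha\int_0^tW_\alpha$ is positive, has transform $1/(s+\alpha g(s))$, and has integral $1/\alpha$.

*Proof.* Iterating the first identity in (4) gives $W\ge W_\alpha\ge0$. Thus $W_\alpha$ is bounded, and its transform converges for $s>0$. Letting $s\downarrow0$ gives $\int_0^\infty W_\alpha=1/\alpha$ by monotone convergence. Hence $E_\alpha(t)=\alpha\int_t^\infty W_\alpha$, which is positive because $W_\alpha$ is analytic and not identically zero. Finally, $\widehat E_\alpha=(1-\alpha\widehat W_\alpha)/s=1/(s+\alpha g)$, and we again let $s\downarrow0$. ∎

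Now suppose the FoM is linear and (P) holds. Let $h(z)=h(0)+\nu^\top z$, and let $w$ be the slack. By (4),
$$h(z(t))=h(0)E_\alpha(t)+(W_\alpha*w)(t).$$
The right side is positive at any first collision time, so there is no collision.

For the remaining claims, it suffices by Lemma 2 to find a half-space witness when (P) fails. For a linear FoM, such a witness is itself a collision with a wall.

Take orthonormal vectors $\nu,\theta$ and continuous scalar signals $a_1\ge0$ and $a_2$. Set $p^0=\nu$, and define $v$ by the linear feedback
$$v=(a_1-\alpha y)\nu+a_2\theta,\qquad y=\nu^\top(W*v).$$
Then $d(p)=1+y$, the slack is $a_1+\alpha>0$, and
$$\hat y=\frac{(\nu^\top G\nu)\,\hat a_1+(\nu^\top G\theta)\,\hat a_2}{s+\alpha\,\nu^\top G\nu}.$$
If $\nu^\top G\theta\not\equiv0$ for some orthonormal pair, then $a_1=0$ and a suitable $a_2$ give $y(T)<-1$.

Otherwise, for each real $s>0$, every nonzero real vector is an eigenvector of $G(s)$, so $G=gI$. Then $y=W_\alpha*a_1$. Since (P) fails, $W_\alpha$ is negative somewhere, and a suitable $a_1\ge0$ gives $y(T)<-1$. ∎

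### B. Proof of Theorem 1

*1) Sufficiency.* The number $\lambda$ exists because $0<\alpha\le\alpha^*$, and it satisfies $\psi(-\lambda)+\alpha=0$. The velocity $\dot z=\dot W*v$ is locally Lipschitz and vanishes at $t=0$. Extend $z$ by zero to $t<0$. By (5), for almost every $t$,
$$v(t)=\sigma\ddot z(t)+b\dot z(t)+\int_0^\infty\big(z(t-\tau)-z(t)\big)\ell(\tau)\,d\tau.$$

Let $H(t)=h(z(t))$, and consider times before the first collision. There $\nabla h(z(t))$ and $\dot H$ are locally Lipschitz. Monotonicity of $\nabla h$ gives $\big(\frac d{dt}\nabla h(z)\big)^\top\dot z\ge0$, so $\ddot H\ge\nabla h(z)^\top\ddot z$ almost everywhere. Convexity also gives
$$H(t-\tau)-H(t)\ge\nabla h(z(t))^\top\big(z(t-\tau)-z(t)\big).$$
Since $\sigma>0$ and $\ell\ge0$, these two inequalities and (2) imply
$$\sigma\ddot H+b\dot H+\int_0^\infty\big(H(t-\tau)-H(t)\big)\ell(\tau)\,d\tau+\alpha H\ge0.$$

Substitute $H=e^{-\lambda t}Y$. After we group the integral terms as below, the remaining coefficient of $Y$ is $\psi(-\lambda)+\alpha=0$. Thus
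$$\sigma\ddot Y+(b-2\sigma\lambda)\dot Y\ge\int_0^\infty\big(Y(t)-Y(t-\tau)\big)e^{\lambda\tau}\ell(\tau)\,d\tau.\tag{9}$$
The integral converges because $\lambda<\lambda_0$.

The derivative $\dot Y$ is continuous and equals $\lambda e^{\lambda t}h(0)>0$ for $t\le0$. Suppose it has a first zero $t_1>0$. Then $Y$ increases on $(-\infty,t_1]$, so the right side of (9) is nonnegative on $[0,t_1]$. Hence $e^{(b/\sigma-2\lambda)t}\dot Y$ is nondecreasing there, which contradicts $\dot Y(t_1)=0$.

Therefore $\dot H+\lambda H>0$ and $H(t)\ge e^{-\lambda t}h(0)$. This excludes a collision, so both bounds hold for all $t\ge0$.

*2) A corner forces a maximum principle.* To prove part 2 of the theorem, it suffices by Lemma 2 to show that (L) holds if there is no witness. Assume there is none. By Appendix A, (P) holds. Polynomial division gives
$$\psi(s)=\frac s{g(s)}=\sum_{j=0}^mc_js^j+\hat\ell(s),\qquad m\ge2,\quad c_m\ne0,$$
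where $\hat\ell$ is strictly proper. At this stage $\ell$ may change sign or grow. For smooth $y$ vanishing near $t=0$, put
$$\Psi y=\sum_{j=0}^mc_jy^{(j)}+\ell*y.$$
This is the command that produces $y$, since $W*\Psi y=y$. We claim that every smooth $\chi$ on $[0,\infty)$ that vanishes near $0$ satisfies
$$\chi\le0,\quad t_0>0,\quad\chi(t_0)=0\quad\Longrightarrow\quad(\Psi\chi)(t_0)\le0.\tag{10}$$

Suppose instead that $(\Psi\chi)(t_0)>0$. We construct a wedge witness.

Choose a bounded open interval $\mathcal I\ni t_0$, with closure in $(0,\infty)$, such that $\Psi\chi+\alpha\chi>0$ on that closure. Pick $t_1>t_0$ in $\mathcal I$, and a smooth $\varphi$ with compact support in $\mathcal I$ and $\varphi(t_0)>0>\varphi(t_1)$. For small $\kappa>0$, the function $p_1=\chi+\kappa\varphi$ satisfies
$$r_1:=\Psi p_1+\alpha p_1>0\ \text{ on }\mathcal I,\qquad p_1\le0\ \text{ off }\mathcal I,\qquad p_1(t_0)>0>p_1(t_1).$$

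Choose a nondegenerate interval $\mathcal J=[t_0-\delta,t_0]\subset\mathcal I$ on which $p_1>0$. Let $y$ be smooth, equal to $0$ before $\mathcal J$ and to $-2$ after $\mathcal J$. For small $\mu>0$ set
$$p^0=\mu\mathbf e_2,\qquad v=(\Psi p_1)\mathbf e_1+\mu(\Psi y)\mathbf e_2.$$
The resulting path has coordinates $p_1$ and $p_2=\mu(1+y)$, and its other coordinates vanish. Let $T\in(t_0,t_1)$ be the first time after $t_0$ at which $p_1=-\mu/2$.

The signed distance to the wedge is $\big((p_1^+)^2+(p_2^+)^2\big)^{1/2}$ outside it and $\max\{p_1,p_2\}$ inside it, where $p_i^+=\max\{p_i,0\}$. It is $C^1$ away from $\{p_1=p_2\le0\}$, a set that the path avoids on $[0,T]$. Since $d=\nabla d^\top p$, the slack equals $r_1\partial_1d+r_2\partial_2d$, where $r_2=\mu\Psi y+\alpha p_2$. We check its sign on three intervals.

- Before $\mathcal J$, we have $p_2=\mu$ and $r_2=\alpha\mu$. The slack is $(p_1^+r_1+\alpha\mu^2)/d$. It is positive because $r_1>0$ wherever $p_1>0$.
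- On $\mathcal J$, the slack is $(p_1r_1+p_2^+r_2)/d$. Here $p_1r_1$ has a positive lower bound independent of $\mu$, and $p_2^+r_2=O(\mu^2)$. So the slack is positive for small $\mu$.
- On $[t_0,T]$, we have $p_2=-\mu<p_1$. Thus $d=p_1$ near the path, and the slack is $r_1>0$.

Finally, $d(p^0)=\mu$ and $d(p(T))=-\mu/2$. This is a witness, contrary to our assumption, and (10) follows.

*3) The Lévy form.* Apply (10) to functions $\chi\le0$ with compact support in $(0,t_0)$. It gives $(\ell*\chi)(t_0)\le0$ for all of them and all $t_0$, so $\ell\ge0$.

Suppose $m\ge3$. Take a smooth $\chi_0\le0$ that vanishes near $0$ and equals $-(t-1)^2$ near $1$. Let $\vartheta$ be a smooth cutoff with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ near $0$. For any real $a$, the function
$$\chi(t)=\chi_0(t)+a(t-1)^m\vartheta\big((t-1)/\delta\big)$$
vanishes at $1$ and is nonpositive for small $\delta$. As $\delta\to0$,
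$$(\Psi\chi)(1)\to(\Psi\chi_0)(1)+a\,m!\,c_m.$$
The limit is positive for a suitable $a$, which contradicts (10). Hence $m=2$. Then $W_\alpha(t)=t/c_2+O(t^2)$, so (P) gives $c_2>0$.

*4) The threshold.* By Lemma 3, $W_\alpha$ is integrable. Its transform is rational, so its abscissa of convergence is some $-\lambda<0$. Since $\widehat W_\alpha=1/(\psi+\alpha)$, Lemma 1 gives $\psi(-\lambda)=-\alpha$.

For real $s>-\lambda$ we have $\widehat W_\alpha(s)>0$. Thus $\psi$ has no real pole in $[-\lambda,\infty)$. By Lemma 1 applied to $\ell$, the abscissa $-\lambda_0$ of $\hat\ell$ is less than $-\lambda$. In particular, $\ell$ is integrable, and $\psi(0)=0$ gives $c_0=-\int_0^\infty\ell$. This is (5) with $\sigma=c_2$ and $b=c_1$. Moreover, $\alpha=-\psi(-\lambda)\le\alpha^*$, so (L) holds. ∎

### C. Proof of Corollary 1

Let $L(t)=\int_t^\infty\ell\ge0$. Dividing (5) by $s$ gives $1/g(s)=\sigma s+b-\hat L(s)$. Thus $k=\dot W$ solves
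$$\sigma\dot k+bk=L*k,\qquad k(0)=1/\sigma.$$
Up to a first zero of $k$ the right side is nonnegative, so $k(t)\ge e^{-bt/\sigma}/\sigma$. Hence $k$ has no zero, and $W$ increases strictly to $g(0)=1$.

The function
$$\phi(\lambda)=\frac1{g(-\lambda)}=b-\sigma\lambda-\int_0^\infty e^{\lambda t}L(t)\,dt$$
is concave and decreases strictly from $1$ to $-\infty$ on $[0,\lambda_0)$. Its zero gives the largest real pole of $g$. By Lemma 1 applied to $k$, this zero is $\beta_G$. Therefore $1-\lambda/\beta_G\le\phi(\lambda)<1$ on $(0,\beta_G)$. Maximizing $\lambda\phi(\lambda)$ gives $\beta_G/4\le\alpha^*<\beta_G$.

A convex combination of first-order lags has relative degree one and positive high-frequency gain. It also satisfies $g'<0$ on the real axis away from its poles. Its zeros $s_j$ are therefore simple and negative, one between each pair of consecutive poles. The residue of $\psi$ at $s_j$ is $s_j/g'(s_j)>0$. So $\ell$ is a sum of decaying exponentials with positive coefficients. ∎

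### D. Proof of Theorem 2

For a bounded scalar signal $\xi$ on $[0,T]$, let $y=W_{\alpha/2}*\xi$ and
$$J_T[\xi]:=\tfrac12y(T)^2-\big(W_\alpha*(y\xi)\big)(T).$$
Substituting $y(T-t)=\int_t^TW_{\alpha/2}(\tau-t)\,\xi(T-\tau)\,d\tau$ and symmetrizing gives
$$J_T[\xi]=\frac12\int_0^T\!\!\int_0^TQ_\alpha(t,\tau)\,\xi(T-t)\,\xi(T-\tau)\,dt\,d\tau.$$
Since $Q_\alpha$ is continuous, it is positive semidefinite if and only if $J_T[\xi]\ge0$ for all $T$ and all continuous $\xi$. In that case the inequality extends to all bounded $\xi$.

*1) Zero margin.* Let $h(z)=h(0)+\nu^\top z+\frac12\sum_i(a_i^\top z)^2$, and put $\xi=v+\frac\alpha2z$. By (4), $z=W_{\alpha/2}*\xi$. The slack is
$$w=\nu^\top(v+\alpha z)+\alpha h(0)+\sum_i(a_i^\top z)(a_i^\top\xi).$$
Convolving with $W_\alpha$ and using $z=W_\alpha*(v+\alpha z)$ gives
$$h(z(T))=h(0)E_\alpha(T)+(W_\alpha*w)(T)+\sum_iJ_T[a_i^\top\xi].$$
At a first collision time $T$, the first term on the right would be positive by Lemma 3, and the others would be nonnegative by (Q). So there is no collision.

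*2) Quadratic lower bound.* Choose $T$ and a continuous $\xi$ with $J_T[\xi]=-2\delta<0$. Let $y=W_{\alpha/2}*\xi$ and $a=\xi-\frac\alpha2y$, so that $y=W*a$.

Let $\mathcal N$ be the function in (8) for $v_1=a\mathbf e_1$. Choose the sign of $\nu=\pm\mathbf e_2$ so that $\mathcal N_\nu:=\nu^\top\mathcal N$ satisfies
$$(\mathcal N_\nu-\alpha W_\alpha*\mathcal N_\nu)(T)\le0.$$
Let $q$ be the continuous solution of the Volterra equation $q+\alpha W*q=-y\xi-\alpha\mathcal N_\nu$, and set $\eta=W*q+\mathcal N_\nu$. By (4), $W*q=-W_\alpha*(y\xi+\alpha\mathcal N_\nu)$. Hence
$$q+\alpha\eta=-y\xi,\qquad\eta(T)+\tfrac12y(T)^2\le J_T[\xi]=-2\delta.\tag{11}$$

Apply $v=\varepsilon a\mathbf e_1+\varepsilon^2q\nu$ to (1), and take the unit ball with center $o=-\sqrt{1+2\varepsilon^2\delta}\,\nu$. Then $h(0)=\varepsilon^2\delta$. Since $G=gI$, (8) gives, uniformly on $[0,T]$,
$$h(z)=\varepsilon^2\big(\delta+\eta+\tfrac12y^2\big)+o(\varepsilon^2),\qquad\nabla h(z)^\top v=\varepsilon^2(q+ya)+o(\varepsilon^2).$$
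By (11), the slack is $\varepsilon^2\alpha\delta+o(\varepsilon^2)$, and $h(z(T))\le-\varepsilon^2\delta+o(\varepsilon^2)$. For small $\varepsilon$, no margin up to $\varepsilon^2\delta/2$ is therefore sufficient. Since $\|v\|_\infty=O(\varepsilon)$, we get $\rho_{\rm ball}(\bar v)\gtrsim\bar v^2$.

*3) Quadratic upper bound.* Let $m_0=\int_0^\infty|\dot W|\,dt$ and $m_1=\int_0^\infty t|\dot W|\,dt$. Take
$$\bar v\le\frac1{4m_0m_1},\qquad\rho=\frac{4m_0m_1\bar v^2}{\alpha},$$
so that $\alpha\rho\le\bar v$. Before a collision, the filter maps $v_d=0$ to a vector of norm at most $\alpha\rho$. It is also nonexpansive in $v_d$. Hence $\|v\|\le2\bar v$ and $\|\dot z\|\le2m_0\bar v$.

Put $H=h(z)-\rho$ and $w=\nabla h(z)^\top v+\alpha H\ge0$. From $\dot z=\dot W*v$ and $\nabla h(z)=z-o$ we obtain
$$\dot H=\dot W*(w-\alpha H)+r,\qquad r(t)=\int_0^t\dot W(\tau)\big(z(t)-z(t-\tau)\big)^\top v(t-\tau)\,d\tau.$$
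The bounds above give $|r|\le4m_0m_1\bar v^2=\alpha\rho$. Solving this linear equation and using Lemma 3,
$$H=H(0)E_\alpha+W_\alpha*w+E_\alpha*r>-\rho$$
up to and including any first collision time. So there is no collision, and $\rho$ is sufficient.

The final assertion of the theorem follows from parts 1 and 2 and Proposition 1. ∎

### E. Proof of Corollary 2

By Theorem 2, the linear FoM with loop $gI$ is $\alpha$-safe for balls. With $\rho=0$, lowering the rate tightens (2) on $\{h>0\}$. So this FoM is $\alpha'$-safe, and (Q) holds, for every $\alpha'\in(0,\alpha]$. Letting $\alpha'\to0$ shows that $W\ge0$ and that
$$Q_0(t,\tau)=W(t)W(\tau)-W(\min\{t,\tau\})\,W(|t-\tau|)$$
is positive semidefinite. Shifting both arguments to infinity shows that $1-W(|t-\tau|)$ is positive semidefinite as well.

By Bochner's theorem, the integrable function $1-W(|t|)$ has a nonnegative Fourier transform. For $\omega>0$ this transform equals
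$$2\operatorname{Re}\frac{1-g(i\omega)}{i\omega}=-\frac{2\operatorname{Im}g(i\omega)}{\omega},$$
which proves the phase condition.

Testing the same kernel with weights $1,-2,1$ at times $0,t,2t$ gives $W(2t)\le4W(t)$. If $g$ has relative degree $r$, then $W(t)\sim ct^r$ as $t\downarrow0$, with $c>0$. Hence $2^r\le4$. ∎

### F. Proof of Corollary 3

Rescale time so that $\omega_0=1$. Let $D=d/dt$ and $R_\alpha=3\dot W_\alpha+4\zeta W_\alpha$. The function $y=W_{\alpha/2}*\xi$ solves $(D^3+2\zeta D^2+D+\frac\alpha2)y=\xi$ with zero initial data. By the product rule,
$$(D^3+2\zeta D^2+D+\alpha)\big(\tfrac12y^2\big)=y\xi+\tfrac12(3D+4\zeta)\,\dot y^2.$$
Convolving with $W_\alpha$ gives
$$J_T[\xi]=\tfrac12\,(R_\alpha*\dot y^2)(T).$$
Here $\dot y$ can be any smooth function with compact support in $(0,T)$. So $Q_\alpha$ is positive semidefinite if and only if $R_\alpha\ge0$. Since $W_\alpha(0)=0$, the inequality $R_\alpha\ge0$ also implies $W_\alpha\ge0$. This proves the first claim.

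We next show that $R_\alpha\ge0$ for some $\alpha>0$ if and only if $R_0>0$ on $(0,\infty)$. Note that $R_\alpha(0)=0$ and $\dot R_\alpha(0)=3$ for every $\alpha\ge0$.

Suppose $R_\alpha\ge0$ with $\alpha>0$. By (4), $R_0=R_\alpha+\alpha W*R_\alpha$. This is positive on $(0,\infty)$, because the second-order step response $W$ is positive there and $R_\alpha(t)>0$ for small $t>0$.

Conversely, suppose $R_0>0$ on $(0,\infty)$. For small $\alpha$, the polynomial $s^3+2\zeta s^2+s+\alpha$ has a simple real root $-\lambda_\alpha\to0$. Its other two roots stay inside a fixed contour in a half-plane $\operatorname{Re}s\le-\kappa<0$. Inverting the transform gives
$$R_\alpha(t)=c_\alpha e^{-\lambda_\alpha t}+O(e^{-\kappa t}),\qquad c_\alpha\to4\zeta,$$
with a remainder uniform in small $\alpha$. So there is a fixed $T$ such that $R_\alpha>0$ on $[T,\infty)$ for all small $\alpha$. On $[0,T]$ we have $R_\alpha\to R_0$ in $C^1$. Together with the initial values, this gives $R_\alpha\ge0$ for all small $\alpha$.

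It remains to decide when $R_0>0$. For $\zeta\ge1$ this follows from $\dot W\ge0$ and $W>0$. For $\zeta<1$, with $\omega=\sqrt{1-\zeta^2}$,
$$R_0(t)=4\zeta+e^{-\zeta t}\Big(\frac{3-4\zeta^2}{\omega}\sin\omega t-4\zeta\cos\omega t\Big),\qquad\dot R_0(t)=e^{-\zeta t}\Big(3\cos\omega t+\frac\zeta\omega\sin\omega t\Big).$$
The local minima in $(0,\infty)$ occur at $\omega t_j=2\pi j-\arctan(3\omega/\zeta)$, $j\ge1$, and
$$R_0(t_j)=4\zeta-\sqrt{9-8\zeta^2}\;e^{-\zeta t_j}.$$
The first of these is the smallest. Hence $R_0>0$ on $(0,\infty)$ exactly when the left side of (6) exceeds the right side. On $(0,1)$ the left side increases strictly from $0$ to $\infty$, and the right side decreases. The condition is therefore $\zeta>\zeta^*$. ∎
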